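# A Parallel Optimality Test for General Matching, and Quasi-Polynomial Delay for Its Extreme Nondominated Points with a Fixed Number of Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the enumeration of the extreme nondominated points of the perfect matching problem with $d$ objectives, in an arbitrary graph with $m$ edges. The delay bound of the lexicographic dual Benson algorithm grows with the $\lfloor d/2\rfloor$-th power of the number of points already found. We remove this dependence. The points can be listed in polynomial space with delay $m^{O(d\log m)}$ times a polynomial in the input length, which is quasi-polynomial for fixed $d$. The reason is that every extreme point lies on only $m^{O(d\log m)}$ faces of the upper image. For $3\le d\le\sqrt m$, this face bound is tight up to the constant in the exponent. Both upper bounds rest on a decomposition of shortest alternating paths in nonbipartite graphs. It allows the optimality of a given perfect matching to be tested in $O(\log m)$ rounds of polynomially many weight comparisons. In particular, this test is in $\mathbf{NC}^2$ for weights encoded in binary, as are finding an augmenting path and deciding whether a given perfect matching is unique.

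## 1 Introduction

A *multiobjective combinatorial optimization (MOCO) problem* has a finite ground set $E$, a family $\mathcal S\subseteq 2^E$ of solutions, and costs $c:E\to\mathbb Q^d$. A solution $x$ has cost $c(x)=\sum_{e\in x}c(e)$, and all coordinates are minimized. The *extreme nondominated points* are the vertices of the *upper image*
$$\mathcal P:=\operatorname{conv}c(\mathcal S)+\mathbb R^d_{\ge}.$$
Listing them is the first phase of the two-phase method. Since the list can be long, one measures the *delay*: the time before the first output, between consecutive outputs, and after the last output.

Bökler and Mutzel [5] showed that, for fixed $d$ and a tractable lexicographic problem, the $k$-th delay is at most $k^{\lfloor d/2\rfloor}$ times a polynomial in the input length. The exponent comes from the upper bound theorem for polytopes and takes no account of the combinatorial problem. This raises two questions for the classical problems. Can their upper images have as many faces as that theorem permits? And can the delay be made independent of $k$?

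We address these questions for perfect matching in general graphs. This problem contains the assignment problem, which is the benchmark of [5], as well as $T$-joins and maximum cuts in planar graphs.

**Previous Work.** For two objectives, polynomial delay is available [4], and an adjacency-based method is given in [2]. With more objectives, one can walk along the edges of a polytope if a short list of its edge directions is known [9]. Okamoto and Uno [20] use reverse search [1] for spanning trees. The matching polytope, however, has exponentially many edge directions.

For biobjective shortest paths, the maximum number of extreme points is $m^{\Theta(\log m)}$ [6,12,17]. Upper bounds for more objectives appear in [3,11]. Gusfield's upper bound [12] uses the fact that both halves of a shortest path are shortest paths. This fails for alternating paths in nonbipartite graphs, because a cheaper replacement for one half may intersect the other half.

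Ventura and Eisenbrand [24] gave a compact linear program for testing the optimality of a perfect matching. Compactness alone does not bound the number of faces of a projection. The randomized $\mathbf{NC}$ algorithm of [18] and the deterministic quasi-$\mathbf{NC}$ algorithm of [22] handle polynomially bounded weights. Whether the uniqueness of a given perfect matching can be decided in $\mathbf{NC}$ is discussed as an open problem in [19], where it is attributed to Lovász. We know of no earlier $\mathbf{NC}$ optimality test for general graphs with binary weights.

**Our Contributions.** Throughout, graphs may have parallel edges, $m\ge2$ is the number of edges, and $L$ is the input length. Costs may have either sign unless stated otherwise. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, so $d$ may be part of the input.

**Theorem 1.** *In every $d$-objective perfect matching instance, each extreme nondominated point lies on at most $m^{O(d\log m)}$ faces of $\mathcal P$. For large $m$ and $3\le d\le\sqrt m$, there are instances with at most $m$ edges in which one such point has $m^{\Omega(d\log m)}$ neighbors.*

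Thus an upper image with $N$ vertices has at most $N\cdot m^{O(d\log m)}$ faces. The general bound used in [5] is $O(N^{\lfloor d/2\rfloor})$ for fixed $d$.

**Theorem 2.** *The extreme nondominated points of a $d$-objective perfect matching instance, each with a matching that attains it, can be enumerated with delay $m^{O(d\log m)}\operatorname{poly}(L)$ and space $\operatorname{poly}(L)$.*

The main work lies in the following single-objective statement.

**Theorem 3.** *Let $M$ be a given perfect matching of a graph with real edge weights. In $O(\log m)$ rounds one can decide whether $M$ has minimum weight, and find a cheaper perfect matching if it does not. Each round makes $m^{O(1)}$ simultaneous comparisons between weights of matchings. For integer weights encoded in binary, the procedure runs in $\mathbf{NC}^2$.*

For bipartite graphs, an optimality test with $O(\log m)$ rounds follows from repeated squaring of a distance matrix. What is new is the nonbipartite case. We view the blossoms met by a shortest alternating path as noncrossing chords of a polygon and cut the path along a triangulation of that polygon. The resulting pieces have boundedly many ends, and each is optimal in the whole graph. The algorithm never computes a blossom.

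Our passage from few rounds of comparisons to few parameter regions follows ideas of Gusfield [12], Megiddo [14] and Mulmuley [16].

## 2 Theoretical Preliminaries

We write $\triangle$ for symmetric difference and $\delta(S)$ for the set of edges with exactly one end in the node set $S$. A node is *exposed* by a matching if no edge of the matching covers it. A set family is *laminar* if any two of its members are disjoint or nested.

For $\ell\in\mathbb R^d_{\ge}$, let $F(\ell)$ be the face of $\mathcal P$ on which $\ell^Tp$ is minimal. Every nonempty face has this form. Two vertices of $\mathcal P$ are *neighbors* if they are the ends of a bounded edge.

We use Edmonds' duality theorem with a laminar dual solution [8], [21, Chs. 25–26].

**Theorem 4 (Edmonds).** *Let $H$ be a graph that has a perfect matching, with real edge weights $w$. There are numbers $y_v\in\mathbb R$ for the nodes, a laminar family $\mathcal L$ of odd node sets, and numbers $z_S>0$ for $S\in\mathcal L$, such that*
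$$\bar w(e):=w(e)-y_u-y_v-\sum_{S\in\mathcal L:\ e\in\delta(S)}z_S\ \ge\ 0\qquad\text{for every edge }e=uv.$$
*Moreover, every minimum-weight perfect matching uses only edges with $\bar w(e)=0$ and has exactly one edge in $\delta(S)$ for each $S\in\mathcal L$.*

The same dual solution also certifies some matchings that are not perfect.

**Lemma 5.** *In the setting of Theorem 4, let $N$ be a matching with $\bar w(N)=0$ and $|N\cap\delta(S)|\le1$ for all $S\in\mathcal L$. Then $N$ has minimum weight among the matchings that cover the same nodes.*

*Proof.* Let $N'$ cover the same node set $U$ as $N$. Both $|N\cap\delta(S)|$ and $|N'\cap\delta(S)|$ have the parity of $|U\cap S|$. The first number is $0$ or $1$, so it does not exceed the second. Therefore
$$w(N')=\bar w(N')+y(U)+\sum_S z_S|N'\cap\delta(S)|\ \ge\ y(U)+\sum_S z_S|N\cap\delta(S)|=w(N).\qquad\square$$

We also need a standard decomposition of trees, in the style of [10]. The *boundary* of a subtree is the set of tree edges with exactly one end in it. Put
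$$R:=4\lceil\log_{4/3}m\rceil .$$

**Lemma 6.** *Every tree with at most $m$ nodes and maximum degree at most three can be split recursively into single nodes, deleting one edge in each split, so that the recursion has depth at most $R$ and every subtree that occurs has at most three boundary edges.*

*Proof.* Consider a subtree with $t\ge2$ nodes and at most two boundary edges. Cut off a largest branch at a centroid. This branch has between $(t-1)/3$ and $t/2$ nodes. Hence both parts have at most $3t/4$ nodes, and both have at most three boundary edges.

Suppose a part has three boundary edges. It then contains a node $x$ from which these edges are reached through three different edges at $x$. Delete, one at a time, those edges at $x$ that lie inside the part. Each branch that is cut off has two boundary edges. The remainder keeps three boundary edges and finally equals $\{x\}$.

After at most four levels, every part is therefore a single node, or has at most $3t/4$ nodes and at most two boundary edges. Repeating this at most $\lceil\log_{4/3}m\rceil$ times proves the claim. $\square$

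## 3 A Parallel Optimality Test

We first decompose a shortest alternating path. We then describe an algorithm that assembles the path from its pieces, and finally prove Theorem 3.

**Splitting an Alternating Path.** Fix a graph $H$ with at most $m$ edges, weights $w$, and a perfect matching $M$. To break ties, number the edges and add $\varepsilon2^j$ to the weight of the $j$-th edge whenever it is not in $M$. Call the resulting weights $w_\varepsilon$.

For sufficiently small $\varepsilon>0$, comparing two matchings by $w_\varepsilon$ means comparing them by $w$ and then applying a rule that does not depend on $w$. A matching is determined by its exposed nodes and its edges outside $M$. So different matchings with the same exposed nodes have different $w_\varepsilon$-weights. If $M$ is optimal for $w$, it is the unique optimal perfect matching for $w_\varepsilon$.

Call an edge set $D$ *admissible* if $M\triangle D$ is a matching that exposes at most $14$ nodes. The set of these nodes is the *type* of $D$. An admissible set $D$ is *best* if $M\triangle D$ has minimum $w_\varepsilon$-weight among all matchings of $H$ with the same exposed nodes. Each type has at most one best set.

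**Lemma 7.** *Suppose that $M$ is optimal for $w$, and let $P$ be a best set of type $\{u,v\}$ with $u\ne v$. Then $P$ is the root of a binary tree of best sets, of height at most $R$, in which*

1. *every leaf is a set of at most three edges, and*
2. *every other set is the union of its two children and at most two further edges.*

*Proof.* All weights in this proof are $w_\varepsilon$-weights. Let $N:=M\triangle P$.

The set $P$ consists of an alternating $u$–$v$ path and possibly some alternating cycles. Switching such a cycle in both $M$ and $N$ would preserve the sum of their weights. This is impossible, since both are unique optima. Hence $P$ is a path whose first and last edges lie in $M$. If $P$ is a single edge, we are done. So assume that it has at least three edges.

Add a new edge $g=uv$ of weight $w_\varepsilon(M)-w_\varepsilon(N)$. Then $M$ and $M':=N\cup\{g\}$ are both optimal perfect matchings of $H+g$. Their symmetric difference is the cycle $C:=P\cup\{g\}$. Apply Theorem 4 to $H+g$.

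*The polygon.* Draw a convex polygon whose corners represent the **edges** of $C$, in cyclic order. For $S\in\mathcal L$, each of $M$ and $M'$ has exactly one edge in $\delta(S)$. If these two edges differ, they are the only edges of $C$ in $\delta(S)$. In that case, join their corners by a *chord*. A chord may coincide with a side of the polygon.

No two chords cross. Indeed, suppose that the chords of $S$ and $S'$ have four distinct ends that alternate around the polygon. Deleting these four edges from $C$ leaves four paths, each with at least one node. One lies in $S\cap S'$, one in $S\setminus S'$, one in $S'\setminus S$, and one outside both sets. This contradicts laminarity.

We can therefore extend the chords to a triangulation of the polygon. Its triangles form a tree, in which two triangles are adjacent if they share a diagonal. This tree has at most $m$ nodes and maximum degree at most three. Split it as in Lemma 6. For every subtree $A$ that occurs, define
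$$D(A):=\{e\in P\cap M:\ \text{some triangle at } e \text{ is in } A\}\ \cup\ \{f\in P\setminus M:\ \text{all triangles at } f \text{ are in } A\}.$$
The definition gives the following implication.

> $(*)$ If $f\in D(A)\setminus M$, and $e\in P\cap M$ is joined to $f$ by a side or a diagonal, then $e\in D(A)$.

*The set $D(A)$ is admissible.* Apply $(*)$ to the sides of the polygon. Whenever an edge $f$ enters $M\triangle D(A)$, the two edges of $M$ adjacent to $f$ leave it. The entering edges belong to $M'$ and are pairwise disjoint. So $M\triangle D(A)$ is a matching of $H$.

Call a corner *mixed* if it lies in a triangle of $A$ and also in a triangle outside $A$. The triangles at a corner form a fan, so a mixed corner is an end of a diagonal in the boundary of $A$. Hence there are at most six mixed corners.

An exposed node is the common end of consecutive edges $e\in M\cap D(A)$ and $f\in M'\setminus D(A)$ of $C$. Suppose $f\ne g$, and consider the triangle with side $ef$. If it belongs to $A$, then $f$ is mixed. Otherwise $e$ is mixed. Thus each exposed node is an end of $g$ or of one of at most six other edges. At most $14$ nodes are exposed.

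*The set $D(A)$ is best.* The matching $M\triangle D(A)$ is contained in $M\cup M'$, so its edges have reduced weight zero. It could have two edges in a cut $\delta(S)$ with $S\in\mathcal L$ only by containing both ends $e\in M$ and $f\in M'$ of the chord of $S$. That would mean $f\in D(A)$ and $e\notin D(A)$, which contradicts $(*)$. By Lemma 5, the matching is optimal on its node set in $H+g$, and hence in $H$.

*The tree.* If $A$ contains all triangles, then $D(A)=P$. If $A$ is a single triangle, then $|D(A)|\le3$. Finally, let a diagonal split $A$ into $A_1$ and $A_2$. Then $D(A_1)\cup D(A_2)\subseteq D(A)$. Any further element of $D(A)$ is a corner whose fan lies in $A$ and meets both $A_1$ and $A_2$. It is therefore one of the two ends of that diagonal. $\square$

**Algorithm Description.** Algorithm 1 stores at most one set of each type. In every round it forms all unions allowed by Lemma 7, discards those that are not admissible, and keeps the cheapest remaining set of each type. It needs neither the dual solution nor the triangulation.

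---

**Algorithm 1.** Table of admissible sets

**Require:** Graph $H$, perfect matching $M$, weights $w$
**Ensure:** A family $\mathcal D$ of admissible sets, at most one of each type

1. $\mathcal D\leftarrow\{\emptyset\}$
2. **repeat** $R+1$ times
3. $\quad\mathcal K\leftarrow$ all admissible sets $D_1\cup D_2\cup D_0$ with $D_1,D_2\in\mathcal D$, $D_0\subseteq E(H)$ and $|D_0|\le3$
4. $\quad$compare $w(M\triangle D)$ with $w(M\triangle D')$ for all $D,D'\in\mathcal K$ of equal type
5. $\quad\mathcal D\leftarrow$ for each type in $\mathcal K$, its member $D$ with least $w_\varepsilon(M\triangle D)$
6. **return** $\mathcal D$

---

**Lemma 8.** *If $M$ is optimal for $w$, then the returned family contains $\emptyset$ and every best set whose type has two nodes.*

*Proof.* A best set that occurs in $\mathcal K$ is selected in line 5. It is never lost afterwards, because $D=D\cup D\cup\emptyset$ is a candidate in the next round. This applies in particular to $\emptyset$.

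Now consider the tree of Lemma 7. Its leaves are candidates in the first round. By induction, each of its sets of height $j$ is in $\mathcal D$ after round $j+1$. The root has height at most $R$. $\square$

Lemma 8 assumes that $M$ is optimal, which is the very property we want to test. We get around this by running Algorithm 1 on all prefixes of the matching at once.

Let $G$ be the input graph and $M=\{e_1,\dots,e_h\}$ the given perfect matching. Put $M_i:=\{e_1,\dots,e_i\}$, and let $H_i$ be the subgraph induced by the nodes of $M_i$. The *optimality test* has two steps.

1. For all $0\le i<h$ in parallel, run Algorithm 1 on $(H_i,M_i)$ to obtain $\mathcal D_i$.
2. Compare $M$ with every perfect matching of $G$ of the form $M\triangle(D\cup D_0)$, where $D\in\bigcup_i\mathcal D_i$ and $|D_0|\le3$. Return a cheaper one if there is one, and accept $M$ otherwise.

**Correctness and Running Time Analysis.**

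*Proof of Theorem 3.* An optimal $M$ is clearly accepted. Suppose that $M$ is not optimal. Choose $i\ge0$ such that $M_i$ is optimal in $H_i$ but $M_{i+1}$ is not optimal in $H_{i+1}$. Write $e_{i+1}=ab$, and let $N$ be a perfect matching of $H_{i+1}$ that is cheaper than $M_{i+1}$.

If $N$ contains an edge $f$ from $a$ to $b$, then $w(f)<w(e_{i+1})$, since $M_i$ is optimal. Step 2 detects this with $D=\emptyset$ and $D_0=\{f,e_{i+1}\}$.

Otherwise $N$ contains edges $f=au$ and $f'=bv$, where $u$ and $v$ are distinct nodes of $H_i$. Its other edges form a perfect matching of $H_i-u-v$. By Lemma 8, $\mathcal D_i$ contains the best set $P$ of type $\{u,v\}$, and
$$w(M_i\triangle P)\le w(N)-w(f)-w(f').$$
Consequently $M\triangle(P\cup\{f,f',e_{i+1}\})$ is a perfect matching cheaper than $M$, and step 2 examines it.

The graph has at most $2m$ nodes, so each table has at most $(2m+1)^{14}$ entries. Every round therefore has $m^{O(1)}$ candidates and comparisons. There are $R+2$ rounds in total.

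For binary weights, store each table entry as a bit vector. A round forms unions, checks admissibility, adds at most $m$ integers for each candidate, compares the sums, and selects the minima. Each of these operations has uniform circuits of polynomial size and depth $O(\log L)$. The total depth is $O(\log m\log L)$. $\square$

**Corollary 9.** *The following tasks are in $\mathbf{NC}^2$ for general graphs: deciding whether a given perfect matching is unique, and finding an augmenting path for a given matching or reporting that none exists.*

*Proof.* A perfect matching $M$ is unique exactly when it is optimal for the weights that are $1$ on $M$ and $0$ elsewhere.

For the second task, match every exposed node $x$ to a new node $x'$. Join all pairs of new nodes by edges of weight $-1$, and give all other edges weight $0$. An augmenting path from $x$ to $y$, together with the edge $x'y'$, yields a perfect matching of negative weight. Conversely, a perfect matching of negative weight restricts to a larger matching of the original graph. Its symmetric difference with the given matching contains an augmenting path, which can be extracted in logarithmic space. $\square$

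## 4 From Optimality Tests to Enumeration

This section applies to any MOCO problem. An *$(r,q)$-test* is a deterministic algorithm that decides whether a given solution $x$ is optimal for weights $w\in\mathbb R^E$. It accesses $w$ in at most $r$ rounds. In each round it learns the signs of at most $q$ integer linear forms in $w$. The forms, and the final answer, are computed in polynomial time from the instance, from $x$, and from the earlier signs. We assume that $r,q\ge1$ are polynomially bounded. Theorem 3 provides such a test for perfect matching, with $r=O(\log m)$ and $q=m^{O(1)}$.

**Cells of Weight Vectors.** Fix a solution $x$ such that $p:=c(x)$ is a vertex of $\mathcal P$. For $\ell\in\mathbb R^d_{\ge}$, run the test on $x$ with the weights $w(e)=\ell^Tc(e)$. Two vectors $\ell$ belong to the same *cell* if they have the same zero coordinates and produce the same signs throughout the test.

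Each cell is defined by linear equations and strict linear inequalities, so it is convex and relatively open. We call a cell *accepted* if the test declares $x$ optimal on it.

**Lemma 10.** *There are at most $B:=2^d(2q+1)^{dr}$ cells. The face $F(\ell)$ is constant on each accepted cell, and every face containing $p$ arises in this way. In particular, $p$ lies on at most $B$ faces.*

*Proof.* Let $s(q,d)$ be the largest number of sign vectors attained by $q$ linear forms on $\mathbb R^d$. Adding one form splits a sign class into at most three classes, and only if the class meets the hyperplane of that form. Hence
$$s(q,d)\le s(q-1,d)+2s(q-1,d-1),\qquad s(0,d)=s(q,0)=1.$$
Induction gives $s(q,d)\le(2q+1)^d$. There are $2^d$ choices of zero coordinates, and each round multiplies the number of classes by at most $s(q,d)$. This proves the bound on the number of cells.

Let $\ell$ and $\ell'$ lie in one accepted cell. By relative openness, $\ell=t\ell'+(1-t)\ell''$ for some $\ell''$ in the cell and some $0<t<1$. For $p'\in\mathcal P$, both $\ell'^T(p'-p)$ and $\ell''^T(p'-p)$ are nonnegative. So $\ell^T(p'-p)=0$ implies $\ell'^T(p'-p)=0$. Thus $F(\ell)\subseteq F(\ell')$, and equality follows by symmetry.

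Finally, if $p\in F(\ell)$, then $x$ is optimal for $\ell$, so the cell of $\ell$ is accepted. $\square$

Together with Theorem 3, this proves the upper bound of Theorem 1.

**Theorem 11.** *Suppose that a MOCO problem has an $(r,q)$-test and that its single-objective version is solvable in polynomial time for arbitrary rational weights. Then its extreme nondominated points can be enumerated, each with a solution, with delay $B^3\operatorname{poly}(L)$ and space $\operatorname{poly}(L)$.*

*Proof.* A lexicographic sequence of objectives can be combined into one objective by multipliers of polynomial length. We always append the objective that gives weight $2^j$ to the $j$-th element of $E$. This assigns one fixed solution to each vertex that we compute.

*Finding neighbors.* Let $p$ be a vertex, given with its solution. Generate its cells by depth-first search, fixing one sign at a time and discarding infeasible choices by linear programming. The search has depth at most $d+rq$. It takes time $B\operatorname{poly}(L)$ and polynomial space, and it yields a rational point of polynomial length in each cell.

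For the point $\ell$ of each accepted cell, and for each $1\le i\le d$, lexicographically minimize
$$(\ell^Tc,\ c_i,\ c_1,\dots,c_d).$$
Let $\Lambda(p)$ be the list of the resulting cost vectors. Each of them is a vertex of $\mathcal P$. The list is regenerated whenever it is needed and is never stored.

Every neighbor $p'$ of $p$ occurs in $\Lambda(p)$. Indeed, by Lemma 10 some accepted cell has $F(\ell)=[p,p']$. Since $p'$ is a vertex different from $p$, it is not in $p+\mathbb R^d_{\ge}$. So $p'_i<p_i$ for some $i$, and this choice of $\ell$ and $i$ returns $p'$.

*The search tree.* We use reverse search [1], rooted at the lexicographically smallest vertex. Every other vertex $p$ has a lexicographically smaller neighbor. To see this, take a positive linear function that orders the vertices lexicographically. It decreases along some edge at $p$, and this edge is bounded because the function is bounded below on $\mathcal P$.

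Define the parent of $p$ as the lexicographically smallest $p'\in\Lambda(p)$ with $p\in\Lambda(p')$. All neighbors of $p$ qualify, so the parent is smaller than $p$. This defines a spanning tree on the vertices, in which the children of $p'$ occur in $\Lambda(p')$.

A membership query to a list takes time $B\operatorname{poly}(L)$. Computing a parent takes time $B^2\operatorname{poly}(L)$. Finding the first or the next child in lexicographic order takes time $B^3\operatorname{poly}(L)$. We can therefore traverse the tree depth-first in polynomial space, with no stack.

*The delay.* As in [23], output a vertex of even depth when the traversal first reaches it, and a vertex of odd depth when the traversal finally leaves it. Every move that starts at odd depth then produces an output. Hence there are at most two moves between outputs. $\square$

Minimum-weight perfect matching is solvable in polynomial time [8]. Theorems 3 and 11 therefore prove Theorem 2.

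## 5 Tightness and Further Consequences

**A Point with Many Neighbors.** We now prove the lower bound of Theorem 1. By [6,17], for all large $k$ there is an acyclic digraph with at most $k$ arcs and arc costs $a+\lambda b$ whose shortest $s$–$t$ distance has $k^{\Omega(\log k)}$ linear pieces. Shift $\lambda$ so that all pieces meet $\lambda>0$. The objectives $a$ and $b$ then have $k^{\Omega(\log k)}$ extreme nondominated points.

Connect $\lfloor(d-1)/2\rfloor$ copies of this digraph in series, each with its own pair of objectives. The numbers of extreme points multiply. Prepend one arc whose cost is so large that every path has a positive cost vector in $\mathbb R^{d-1}$. Add a return arc from the last node to the first. It has cost $-1$ in objective $d$ and cost $0$ in the other objectives. All other arcs have cost $0$ in objective $d$.

Replace each node $v$ by two nodes $v^+$ and $v^-$, joined by an edge of cost zero. Replace each arc $(u,v)$ by an edge $u^+v^-$ of the same cost. Perfect matchings now correspond to families of node-disjoint directed cycles, and every directed cycle uses the return arc. So the cost vectors are $0$ and the vectors $(p,-1)$, where $p$ is the cost of a path.

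Let $p$ be an extreme nondominated path cost, and choose $\ell>0$ for which it is the unique minimizer. For the positive weight vector $(\ell,\ell^Tp)$, the only minimizing cost vectors are $0$ and $(p,-1)$. These two points are therefore neighbors. With $k=\Theta(m/d)$ and $3\le d\le\sqrt m$, the point $0$ has $m^{\Omega(d\log m)}$ neighbors. $\square$

**Other Problems.** A *$T$-join* is an edge set whose nodes of odd degree are exactly those in $T$. It reduces to perfect matching by a standard gadget. Replace every node $v$ by a clique of cost zero, with one node for each incident edge and one extra node if $\deg(v)+|T\cap\{v\}|$ is odd. The original edges used by perfect matchings are then exactly the $T$-joins. Theorem 2 and the upper bound of Theorem 1 therefore hold for $T$-joins. They also hold for maximum cuts in planar graphs, because the cuts are the $\emptyset$-joins of the dual graph.

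For matroid intersection, a common base is optimal exactly when its exchange digraph has no negative cycle [21, Ch. 41]. Repeated squaring tests this in $O(\log|E|)$ rounds, so Theorem 11 applies there too.

**Bounds on the Whole Output.** In some cases Algorithm 1 bounds the total number of extreme points.

**Corollary 12.** *Suppose that one perfect matching $M$ of $H$ is optimal for each of the $d$ objectives. Then, for every nonempty node set $T$, the perfect matching problem in $H-T$ has at most $m^{O(d|T|\log m)}$ extreme nondominated points.*

*Proof.* We may assume that $H-T$ has a perfect matching $N$. The paths of $M\triangle N$ divide $T$ into pairs, and deleting any collection of these pairs from $H$ leaves a graph with a perfect matching.

For every $\ell\ge0$, the matching $M$ is optimal for $\ell^Tc$. Delete the pairs one after another. By Lemma 8, one run of Algorithm 1 turns an optimal matching before a deletion into an optimal matching after it. An optimum of $H-T$ is thus determined by $O(|T|\log m)$ rounds of $m^{O(1)}$ comparisons.

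The counting argument of Lemma 10 gives $m^{O(d|T|\log m)}$ possible outcomes. Every extreme point is the unique optimal cost vector for some $\ell$, so it is among them. $\square$

For example, consider shortest simple $s$–$t$ paths with an odd number of edges, in an undirected graph with nonnegative costs. Take two copies of the graph, and join each node $v$ to its copy $v'$ by an edge of cost zero. These edges form a perfect matching that is optimal for every objective. After deleting $s'$ and $t'$, every perfect matching represents an odd path together with cycles of nonnegative cost, and every odd path is represented at its own cost. The problem therefore has only $m^{O(d\log m)}$ extreme nondominated points. This extends Gusfield's bound to a path problem in which subpaths of optimal paths need not be optimal.

**Limits.** The delay in Theorem 2 is not polynomial, and the constants in the exponents are large. For small outputs, the bound of [5] can be better, and we make no claim about practical performance.

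The face bound does not hold for every tractable problem. Biobjective minimum $s$–$t$ cut can have exponentially many extreme points [7]. Attach a new source by a single arc that has a cost only in a third objective. The cut consisting of this arc is then a neighbor of all those points.

Finally, we do not determine the total number of extreme points of the biobjective matching or assignment problem. For the assignment problem, this is the shadow complexity of the Birkhoff polytope [13], which is related to the conjecture of [15]. Theorem 1 settles the order of the exponent only for the corresponding question at a single vertex.
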